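# Sharp coercivity and a global error bound for a semilinear equation with nonlocal radiation interface conditions and non-negative heat sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary heat conduction coupled with diffuse-gray radiation in an enclosed cavity, the state equation of a control problem from crystal growth. The operator of this equation is not monotone. We show that its linearization is nevertheless coercive at every state generated by a non-negative heat source and a uniformly positive external temperature. The best constant in the energy norm that is valid for all geometries and sources is $(\sqrt7-2)/2$. Moreover, the distance of an arbitrary bounded $H^1$-function from such a state is at most $6\sqrt2$ times the dual norm of its residual. If the emission law $y^4$ is replaced by $y^m$, $m>1$, a positive universal coercivity constant exists if and only if $m<5$.

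**Mathematics Subject Classification.** 35J65, 49K20, 65N15, 80M50.

**Keywords and phrases.** Nonlocal radiation, semilinear elliptic equations, coercivity, Picone inequality, optimal control.

## 1. Introduction

In sublimation growth of semiconductor crystals, a solid crucible $\Omega_s$ is heated in order to produce a prescribed temperature gradient $z$ in a gas-filled cavity $\Omega_g$. Meyer, Philip and Tröltzsch [8] and Meyer [7] describe this task by the problem

$$
\text{(P)}\qquad \text{minimize}\quad \frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\nu2\int_{\Omega_s}u^2\,dx,\qquad 0\le u_a\le u\le u_b ,
$$

where the temperature $y$ and the heat source $u$ are related by

$$
\begin{aligned}
-\operatorname{div}(\kappa\nabla y)&=u \ \text{ in }\Omega_s, &
(\kappa\,\partial_{n}y)_g-(\kappa\,\partial_{n}y)_s&=G\sigma|y|^3y \ \text{ on }\Gamma_r,\\
-\operatorname{div}(\kappa\nabla y)&=0 \ \text{ in }\Omega_g, &
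\kappa\,\partial_{n}y+\varepsilon\sigma|y|^3y&=\varepsilon\sigma y_0^4 \ \text{ on }\Gamma_0 .
\end{aligned}\tag{1.1}
$$

Here $\Gamma_r$ is the cavity wall, $\Gamma_0$ is the outer boundary, and $n$ is the outward normal of $\Omega_s$. The nonlocal operator $G$ describes the exchange of radiation across the cavity.

The operator $F$ associated with (1.1) is not monotone, and its linearization at a general positive function is not coercive. For this reason, the optimality conditions in [7, 8] rest on the Fredholm alternative and an eigenvalue hypothesis ([7], Assumption 3). However, a crucible can only be heated, and all controls in (P) are non-negative. We therefore ask: *can coercivity fail at a state that is reached by heating?*

The answer is no. In the energy norm (2.1), every state $\bar y$ belonging to a control $u\ge0$ satisfies

$$
\langle F'(\bar y)v,v\rangle\ \ge\ \frac{\sqrt7-2}{2}\,\|v\|_E^2\qquad\text{for all }v\in H^1(\Omega),\tag{1.2}
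$$

$$
\|y-\bar y\|_E\ \le\ 6\sqrt2\,\|F(y)-F(\bar y)\|_{E^*}\qquad\text{for all }y\in H^1(\Omega)\cap L^\infty(\Omega).\tag{1.3}
$$

No smallness of the data is required, and $y$ in (1.3) need be neither positive nor close to $\bar y$. The constant in (1.2) cannot be improved, even for constant coefficients and convex cavities. The result depends on the exponent in the Stefan–Boltzmann law. For the law $y^m$, the optimal constant is $(2-m+\sqrt{2m-1})/2$, which changes sign at $m=5$.

Existence and uniqueness for (1.1) were obtained by Tiihonen [10, 11] and Laitinen and Tiihonen [6], using comparison arguments and pseudomonotonicity. Druet [2] treats sources of low integrability, and finite element approximations are analyzed in [9, 12]. The closest earlier result is due to Druet, Klein, Sprekels, Tröltzsch and Yousept [3], who prove unique solvability of the linearized equation in an induction heating model with nonlocal radiation. We therefore do not regard invertibility of $F'(\bar y)$ as new. To our knowledge, coercivity, the bound (1.3) and the threshold $m=5$ have not been observed before.

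The proof of (1.2) borrows Picone's classical device of testing the equation of a positive supersolution with $v^2/\bar y$; see [1] and, for nonlocal forms, [4]. The additional ingredients are a two-point inequality for the non-symmetric radiation term and, for (1.3), a pair of nonlinear test functions.

Sections 2 and 3 contain the setting and known facts on the state equation. In Section 4, we prove (1.2), draw consequences for (P), and state the error bound and the sharpness result. These two are proved in Sections 6 and 7, after the preparations of Section 5.

## 2. The mathematical setting

We work under the hypotheses of [7] on the state equation, but allow for a general exponent.

**Assumption 1.** $\Omega$ and $\Omega_g$ are bounded, simply connected Lipschitz domains in $\mathbb R^3$ with $\overline\Omega_g\subset\Omega$. We set $\Omega_s=\Omega\setminus\overline\Omega_g$, $\Gamma_0=\partial\Omega$ and $\Gamma_r=\partial\Omega_g$. The surface $\Gamma_r$ is piecewise $C^1$ with piecewise Hölder continuous normal. Furthermore, $\sigma>0$ is a constant, and $\kappa\in L^\infty(\Omega)$ and $\varepsilon\in L^\infty(\Gamma_0\cup\Gamma_r)$ satisfy $\kappa\ge\kappa_{\min}>0$ and $1\ge\varepsilon\ge\varepsilon_{\min}>0$.

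**Assumption 2.** The exponent satisfies $m>1$. The external temperature satisfies $y_0\ge\vartheta$ with a constant $\vartheta>0$, and $y_0^m\in L^4(\Gamma_0)$.

**Notation.** We put $V^\infty=H^1(\Omega)\cap L^\infty(\Omega)$ and omit trace operators. The energy norm

$$
\|v\|_E^2=\int_\Omega\kappa|\nabla v|^2\,dx+\int_{\Gamma_0}\varepsilon\sigma\vartheta^{m-1}v^2\,ds\tag{2.1}
$$

is equivalent to the norm of $H^1(\Omega)$ and does not depend on the state. Its dual norm is $\|\cdot\|_{E^*}$. Norms and scalar products without index are those of $L^2(\Gamma_r)$, and $c$ is a generic positive constant. Finally,

$$
\gamma=\frac{\sqrt{2m-1}-1}{2},\qquad \delta_m=1-\gamma^2=\frac{2-m+\sqrt{2m-1}}2,\qquad\text{so that}\quad 2\gamma^2+2\gamma=m-1.\tag{2.2}
$$

## 3. The semilinear state equation

The radiation operator is $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$. Here $K$ is the integral operator on $\Gamma_r$ whose kernel is

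$$
\omega(x,x')=\frac{[n(x)\cdot(x'-x)]\,[n(x')\cdot(x-x')]}{\pi|x-x'|^4}\tag{3.1}
$$

if $x$ and $x'$ see each other through $\Omega_g$, and zero otherwise. This kernel is symmetric and non-negative, and $K1=1$ because the cavity is closed [6, 11]. For any bounded convex cavity, $K1=1$ also follows directly by radial projection from $x$ onto a hemisphere.

**Lemma 3.1.** *There is an integrable function $\omega_\varepsilon\ge0$ on $\Gamma_r\times\Gamma_r$ such that, for $v,w\in L^2(\Gamma_r)$,*

$$
\mathcal G(w,v):=(Gw,v)=\frac12\iint\omega_\varepsilon(x,x')\,\big(w(x)-w(x')\big)\big(v(x)-v(x')\big)\,ds\,ds' .\tag{3.2}
$$

*If $\varepsilon=1$, then $\omega_\varepsilon=\omega$.*

*Proof.* This is the usual representation by exchange factors. Since $K$ is a contraction in every $L^p(\Gamma_r)$, the Neumann series gives $G=\varepsilon I-H$ with $H=\sum_{j\ge0}\varepsilon K((1-\varepsilon)K)^j\varepsilon$. Thus $H$ has a symmetric kernel $\omega_\varepsilon\ge0$. From $(I-(1-\varepsilon)K)1=\varepsilon$ we get $G1=0$, that is, $H1=\varepsilon$. This yields (3.2). □

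We define $F:V^\infty\to H^1(\Omega)^*$ by

$$
\langle F(y),v\rangle=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\sigma\,\mathcal G(|y|^{m-1}y,v)+\int_{\Gamma_0}\varepsilon\sigma|y|^{m-1}y\,v\,ds .
$$

The state equation, which for $m=4$ is the weak form of (1.1), reads

$$
\langle F(y),v\rangle=\int_{\Omega_s}uv\,dx+\int_{\Gamma_0}\varepsilon\sigma y_0^m v\,ds\qquad\forall\,v\in H^1(\Omega).\tag{3.3}
$$

**Definition 3.2.** A function $\bar y\in V^\infty$ is a *heated state* if $\bar y\ge\vartheta$ and $\langle F(\bar y),v\rangle\ge0$ for all non-negative $v\in H^1(\Omega)$.

The linearization of $F$ at a positive function $\bar y\in V^\infty$ is the bilinear form $a_{\bar y}=a^0_{\bar y}+a^r_{\bar y}$, where

$$
a^0_{\bar y}[v,w]=\int_\Omega\kappa\nabla v\cdot\nabla w\,dx+m\int_{\Gamma_0}\varepsilon\sigma\bar y^{m-1}vw\,ds,\qquad a^r_{\bar y}[v,w]=m\sigma\,\mathcal G(\bar y^{m-1}v,w).
$$

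For $g\in L^2(\Gamma_r)$, let $B(\bar y)g$ be the trace on $\Gamma_r$ of the solution $v$ of $a^0_{\bar y}[v,\cdot]=a^r_{\bar y}[g,\cdot]$. Assumption 3 of [7] demands that $-1$ is not an eigenvalue of $B(\bar y)$.

**Theorem 3.3** ([6, 8]; see [7], Ths. 3.4–3.6 and 4.2). *Let $m=4$. For every $u\in L^2(\Omega_s)$, equation (3.3) has a unique solution $S(u)\in V^\infty$. If $u\ge0$, then $S(u)\ge\vartheta$. If, in addition, $-1$ is not an eigenvalue of $B(S(u))$, then $S:L^2(\Omega_s)\to V^\infty$ is twice continuously differentiable near $u$, and $v=S'(u)h$ solves $a_{S(u)}[v,\cdot]=(h,\cdot)_{L^2(\Omega_s)}$.*

In particular, all admissible states of (P) are heated states.

## 4. Coercivity and its consequences

Assumptions 1 and 2 are in force throughout this section.

**Lemma 4.1.** *For $a_0,a_1>0$ and $v_0,v_1\in\mathbb R$,*

$$
m\,(a_1^{m-1}v_1-a_0^{m-1}v_0)(v_1-v_0)\ \ge\ \gamma^2\,(a_1^m-a_0^m)\Big(\frac{v_1^2}{a_1}-\frac{v_0^2}{a_0}\Big).
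$$

*Proof.* Join $(a_0,v_0)$ to $(a_1,v_1)$ by the path $(a(t),v(t))$, $0\le t\le1$, along which $a^m$ and $a^{m-1}v$ are affine. By (2.2),

$$
\begin{aligned}
m\,(a^{m-1}v)'v'-\gamma^2(a^m)'\Big(\frac{v^2}{a}\Big)'
&=ma^{m-1}\Big(v'^2+(m-1-2\gamma^2)\frac{va'}{a}v'+\gamma^2\frac{v^2a'^2}{a^2}\Big)\\
&=ma^{m-1}\Big(v'+\gamma\frac{va'}a\Big)^2\ \ge\ 0 .
\end{aligned}
$$

The factors $(a^{m-1}v)'$ and $(a^m)'$ are constant, so integration over $[0,1]$ gives the assertion. □

**Theorem 4.2.** *Every heated state $\bar y$ satisfies*

$$
a_{\bar y}[v,v]\ \ge\ \delta_m\|v\|_E^2\qquad\forall\,v\in H^1(\Omega).
$$

*We have $\delta_m>0$ if and only if $m<5$, and $\delta_4=(\sqrt7-2)/2$.*

*Proof.* Let $v\in V^\infty$. Then $v^2/\bar y$ is a non-negative element of $V^\infty$, and

$$
\nabla\bar y\cdot\nabla(v^2/\bar y)=|\nabla v|^2-\bar y^2|\nabla(v/\bar y)|^2\le|\nabla v|^2 .
$$

We first apply Lemmas 3.1 and 4.1, and then the inequality $\langle F(\bar y),v^2/\bar y\rangle\ge0$. This gives

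$$
a^r_{\bar y}[v,v]\ \ge\ \gamma^2\sigma\,\mathcal G(\bar y^m,v^2/\bar y)\ \ge\ -\gamma^2\Big(\int_\Omega\kappa|\nabla v|^2dx+\int_{\Gamma_0}\varepsilon\sigma\bar y^{m-1}v^2ds\Big).\tag{4.1}
$$

By density, the inequality between the outer terms holds for all $v\in H^1(\Omega)$. It remains to add $a^0_{\bar y}[v,v]$ and to use $m-\gamma^2>0$ and $\bar y\ge\vartheta$. □

**Remark 4.3.** The condition $F(\bar y)\ge0$ cannot be dropped for any cavity. By (3.2), $\mathcal G(x_i,x_i)>0$ for some coordinate $x_i$. Let $Y^{m-1}=x_i+\text{const}\ge1$, and let $v\in H_0^1(\Omega)$ equal $1-tY^{m-1}$ on $\Gamma_r$. For small $t>0$,

$$
\mathcal G(Y^{m-1}v,v)=-t\,\mathcal G(x_i,x_i)+O(t^2)<0 .
$$

Hence $a_{\lambda Y}[v,v]\to-\infty$ as $\lambda\to\infty$.

**Corollary 4.4.** *Let $m=4$, and let $\bar y$ be a heated state.*

(i) *Every complex eigenvalue $\lambda$ of $B(\bar y)$ satisfies $\operatorname{Re}\lambda\ge-(4-\sqrt7)/2>-0.68$. Thus Assumption 3 of [7] holds at every admissible state of* (P).

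(ii) *For every $g\in H^1(\Omega)^*$, the linearized equation $a_{\bar y}[v,\cdot]=g$ and the adjoint equation $a_{\bar y}[\cdot,p]=g$ have unique Galerkin solutions in every closed subspace of $H^1(\Omega)$. Their energy norms are at most $\delta_4^{-1}\|g\|_{E^*}$.*

(iii) *For all non-negative $u_1,u_2\in L^2(\Omega_s)$ and $y_i=S(u_i)$,*

$$
\langle F(y_1)-F(y_2),y_1-y_2\rangle=(u_1-u_2,y_1-y_2)_{L^2(\Omega_s)}\ \ge\ \delta_4\|y_1-y_2\|_E^2 .\tag{4.2}
$$

*Consequently, $\|y_1-y_2\|_E\le\delta_4^{-1}\|u_1-u_2\|_{E^*}$.*

*Proof.* (i) If $\lambda\neq0$, there is $v=v_1+iv_2\ne0$ with $\lambda a^0_{\bar y}[v,\cdot]=a^r_{\bar y}[v,\cdot]$. We test with $v_1-iv_2$ and take real parts. By (4.1),

$$
\operatorname{Re}\lambda\sum_ja^0_{\bar y}[v_j,v_j]=\sum_ja^r_{\bar y}[v_j,v_j]\ge-\gamma^2\sum_ja^0_{\bar y}[v_j,v_j],\qquad\gamma^2=\frac{4-\sqrt7}2 .
$$

(ii) This follows from the Lax–Milgram lemma.

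(iii) Put $h=u_1-u_2$. By (i) and Theorem 3.3, $y_1-y_2=\int_0^1v_t\,dt$ with $v_t=S'(u_2+th)h$. Theorem 4.2 gives $(h,v_t)_{L^2(\Omega_s)}\ge\delta_4\|v_t\|_E^2$. Now integrate and apply Jensen's inequality. □

In (4.2), both functions are heated states. A numerical approximation will in general not be one, since its residual has no sign. The next theorem covers this situation.

**Theorem 4.5.** *Let $m=4$, and let $\bar y$ be a heated state. Then every $y\in V^\infty$ satisfies*

$$
\|y-\bar y\|_E\le6\sqrt2\,\|F(y)-F(\bar y)\|_{E^*}.
$$

*If $-\bar y\le y\le2\bar y$, then also $\langle F(y)-F(\bar y),y-\bar y\rangle\ge\frac18\|y-\bar y\|_E^2$.*

For $\bar y=S(u)$, the functional $F(\bar y)$ is the right-hand side of (3.3). Thus the error bound involves only $y$ and the data. We do not claim that $6\sqrt2$ is optimal. The constant of Theorem 4.2, however, is.

**Theorem 4.6.** *Let $m>1$ and $\delta>\delta_m$. Let $\Omega=\{|x|<2\}$ and $\kappa=\varepsilon=\sigma=y_0=\vartheta=1$. Then there are a convex cavity with piecewise smooth boundary, a control $0\le u\in L^\infty(\Omega_s)$, a solution $\bar y\in V^\infty$ of (3.3) with $\bar y\ge1$, and $v\in H_0^1(\Omega)$ such that*

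$$
a_{\bar y}[v,v]<\delta\,\|v\|_E^2 .
$$

*In particular, for every $m>5$, there are a cavity and a heated state at which the linearization is indefinite.*

## 5. Auxiliary results

### 5.1. A pair of nonlinear test functions

We define $\xi,\psi:\mathbb R\to\mathbb R$ as follows.

| range | $\xi(\rho)$ | $\psi(\rho)$ |
|---|---|---|
| $\rho\le-1$ | $2\rho$ | $2\rho(\rho-1)-\frac47(\rho-1)^2$ |
| $-1\le\rho\le\frac37$ | $\rho-1$ | $\frac57-\rho$ |
| $\frac37\le\rho\le2$ | $\rho-1$ | $\frac78(\rho-1)^2$ |
| $\rho\ge2$ | $\frac12\rho$ | $\frac12\rho(\rho-1)-\frac18(\rho-1)^2$ |

Both functions are locally Lipschitz continuous, and $\psi\ge0$. For $a>0$ and $b\in\mathbb R$, put

$$
\rho=b/a,\qquad v=b-a,\qquad\Xi(a,b)=a\,\xi(\rho),\qquad\Psi(a,b)=a\,\psi(\rho).
$$

Given a direction $(\dot a,\dot b)\in\mathbb R^2$, let $d=\dot b-\rho\dot a$. The directional derivatives are

$$
\dot v=\dot b-\dot a,\qquad\dot\Xi=\xi\dot a+\xi'd,\qquad\dot\Psi=\psi\dot a+\psi'd,
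$$

where we take right derivatives of $\xi$ and $\psi$ at the three break points. The quadratic forms belonging to conduction and radiation are

$$
Q(\rho;\dot a,\dot b)=\dot v\,\dot\Xi-\dot a\,\dot\Psi,\qquad R(\rho;\dot a,\dot b)=(|\rho|^3\dot b-\dot a)\,\dot\Xi-\dot a\,\dot\Psi=Q+(|\rho|^3-1)\,\dot b\,\dot\Xi .
$$

**Lemma 5.1.** *For all arguments, $\dot v^2\le8Q$, $\dot\Xi^2\le9Q$ and $R\ge0$. If $d=0$, then also $\dot v^2\le8R$ and $\dot\Xi^2\le9R$.*

*Proof.* Differentiation gives the identities

$$
\dot a\,(v^2/a)^{\boldsymbol\cdot}=\dot v^2-d^2,\qquad\dot a\,(vb/a)^{\boldsymbol\cdot}=\dot v\dot b-d^2 .\tag{5.1}
$$

(i) *The two unbounded ranges.* Here $\Xi=\mu b$ and $\Psi=(\mu vb-\chi v^2)/a$, with $(\mu,\chi)=(2,\frac47)$ or $(\frac12,\frac18)$. By (5.1),

$$
Q=\chi\dot v^2+(\mu-\chi)d^2\ge\tfrac18\dot v^2,
$$

and $R\ge Q$ because $|\rho|\ge1$. Moreover, $\dot b=(\rho\dot v-d)/(\rho-1)$. For $\rho\le-1$, this yields $|\dot\Xi|\le2|\dot v|+|d|$, so $\dot\Xi^2\le(7+\frac7{10})Q$ by the Cauchy–Schwarz inequality. For $\rho\ge2$, it yields $|\dot\Xi|\le|\dot v|+\frac12|d|$, so $\dot\Xi^2\le(8+\frac23)Q$.

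(ii) *The range $[-1,\frac37]$.* Here $\dot\Xi=\dot v$ and $\dot\Psi=-\dot v-\frac27\dot a$. Hence

$$
Q=\tfrac18\dot v^2+\tfrac78\big(\dot v+\tfrac47\dot a\big)^2,\qquad R=|\rho|^3Q+\tfrac27(1-|\rho|^3)\dot a^2\ge0 .
$$

(iii) *The range $[\frac37,2]$.* Here $\dot\Xi=\dot v$ and $Q=\frac18\dot v^2+\frac78d^2$. With $e=(\rho-1)\dot a$,

$$
R=\rho^3\dot v^2+\big(\rho^2+\rho-\tfrac34\big)e\dot v+\tfrac78e^2 .
$$

This is non-negative if $q(\rho)=\rho^{-3/2}(\rho^2+\rho-\frac34)$ satisfies $q^2\le\frac72$. That inequality holds because

$$
q'=\tfrac12\rho^{-5/2}\big(\rho^2-\rho+\tfrac94\big)>0,\qquad q(\tfrac37)^2=\tfrac{27}{112},\qquad q(2)^2=\tfrac{441}{128}.
$$

(iv) *The case $d=0$.* By homogeneity, we may take $(\dot a,\dot b)=(1,\rho)$. Then $R-Q=(|\rho|^3-1)\rho\,\xi(\rho)$, which is non-negative unless $\rho=-t$ with $0<t<1$. In that case $\dot\Xi=\dot v=-(1+t)$, and

$$
R-\tfrac18\dot v^2=\tfrac27+t^4+t^5-\tfrac18(1+t)^2 .
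$$

This expression is positive on $[0,\frac12]$, as $\frac27>\frac9{32}$, and it increases on $[\frac12,1]$. □

**Lemma 5.2.** *Let $a_0,a_1>0$ and $b_0,b_1\in\mathbb R$, and write $[g]=g(a_1,b_1)-g(a_0,b_0)$. Then*

$$
\big[|b|^3b-a^4\big]\,[\Xi]\ \ge\ [a^4]\,[\Psi].
$$

*Proof.* Join the two points by the path along which $a^4$ and $|b|^3b$ are affine in $t\in[0,1]$. Along it, $a$, $b$, $\rho$, $\Xi$ and $\Psi$ are absolutely continuous. On the set where $\rho$ equals a break point, $d=a\dot\rho$ vanishes almost everywhere, so the above formulas for $\dot\Xi$ and $\dot\Psi$ are valid almost everywhere. Therefore

$$
\big[|b|^3b-a^4\big]\,\dot\Xi-[a^4]\,\dot\Psi=4a^3R(\rho;\dot a,\dot b)\ge0\quad\text{a.e.},
$$

and integration completes the proof. □

### 5.2. Conical cavities

For the rest of this section, $m$, $\Omega$ and the coefficients are as in Theorem 4.6, so that $G=I-K$. We fix $0<\alpha<\pi/4$ and take

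$$
\Omega_g=\{x:\ |x|<1,\ x_3>|x|\cos\alpha\}.
$$

Its boundary $\Gamma_r$ consists of a spherical cap $\Sigma$ and a part of the infinite cone $C=\{x_3=|x|\cos\alpha\}$. Constants may depend on $\alpha$. The first lemma allows us to work with the sharp tip and with sources on the wall.

**Lemma 5.3.** *Let $0\le g\in L^\infty(\Gamma_r)$. There is $y\in V^\infty$ with $y\ge1$ and*

$$
\langle F(y),v\rangle=(g,v)+\int_{\Gamma_0}v\,ds\qquad\forall\,v\in H^1(\Omega)\tag{5.2}
$$

*that has the following property. If $a_y[v,v]<\delta\|v\|_E^2$ for some $v\in H^1_0(\Omega)\cap L^\infty(\Omega)$, then the conclusion of Theorem 4.6 holds with this $\delta$.*

*Proof.* Let $X=W^{1,4/3}(\Omega)$. If $v\in X$ is non-negative in $\Omega_s$, then $(g,v)\ge0$. Since $X$ is reflexive, the Hahn–Banach theorem provides $0\le u_j\in L^\infty(\Omega_s)$ converging to $(g,\cdot)$ in $X^*$. We extend $u_j$ by zero.

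Let $\mathcal G_j$ be the form (3.2) of the convex, piecewise smooth cavity $\Omega_g\cap\{x_3>1/j\}$, $j\ge2$. Its wall differs from $\Gamma_r$ by sets of area $O(j^{-2})$, and the two kernels agree on the common part. Hence

$$
|\mathcal G_j(w,v)-\mathcal G(w,v)|\le c\,j^{-2}\|w\|_{L^\infty(\Omega)}\|v\|_{L^\infty(\Omega)}\qquad\forall\,v,w\in V^\infty.\tag{5.3}
$$

For $N>1$, let $T$ be the projection of $\mathbb R$ onto $[1,N]$, and consider

$$
\int_\Omega\nabla y_j\cdot\nabla v\,dx+\int_{\Gamma_0}\big(T(y_j)^m-T(y_j)+y_j-1\big)v\,ds=\int_\Omega u_jv\,dx-\mathcal G_j(T(y_j)^m,v).
$$

The left-hand side defines a strongly monotone Lipschitz operator on $H^1(\Omega)$. Freezing $y_j$ on the right gives a continuous map of $L^2$ of the wall into itself with relatively compact range. Thus Schauder's theorem yields a solution.

By (3.2), $\mathcal G_j(T(y_j)^m,v)\ge0$ whenever $v$ is a non-decreasing function of $y_j$. The choice $v=\min(y_j-1,0)$ gives $y_j\ge1$. The choice $v=(y_j-t)^+$, $t\ge1$, gives

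$$
\|v\|_E^2\le c\|v\|_X\le c\,|\{y_j>t\}|^{1/4}\|v\|_E .
$$

The embedding $H^1(\Omega)\subset L^6(\Omega)$ and Stampacchia's lemma ([5], Lem. II.B.1) now bound $y_j$ in $V^\infty$, independently of $j$ and $N$. For large $N$, $y_j$ therefore solves (3.3) for the truncated cavity and the control $u_j$.

A subsequence converges weakly in $H^1(\Omega)$ to some $y\in V^\infty$, and its traces on $\Gamma_r\cup\Gamma_0$ converge in every $L^p$, $p<\infty$. By (5.3), $y$ satisfies (5.2), first for bounded $v$ and then by density for all $v$. For the same reason, the linearized forms of the truncated cavities at $y_j$, evaluated at a fixed $v\in V^\infty$, converge to $a_y[v,v]$. □

Let $K_C$ be the integral operator on $C$ with kernel (3.1), and let $G_C=I-K_C$. For $w\in L^2(C)$ and $\ell>0$, we define $w_\ell\in L^2(\Gamma_r)$ by $w_\ell(x)=w(x/\ell)$ on $\Gamma_r\cap C$ and $w_\ell=0$ on $\Sigma$. Then $\|w_\ell\|\le\ell\|w\|_{L^2(C)}$.

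**Lemma 5.4.**

(i) *$\mathcal G(w,w)\ge c\|w\|^2$ for all $w\in L^2(\Gamma_r)$ with mean value zero.*

(ii) *$K_C1=1-\sin^3\alpha$. In particular, $K_C$ is a contraction in every $L^p(C)$.*

(iii) *For every $w\in L^2(C)$, we have $\|Gw_\ell-(G_Cw)_\ell\|=o(\ell)$ as $\ell\to0$.*

*Proof.* (i) Let $\Sigma'\subset\Sigma$ be the coaxial cap of half-angle $\alpha/2$, and let $x'\in\Sigma'$. For $x\in\Sigma$, we have $\omega(x,x')=1/(4\pi)$. For $x\in\Gamma_r\cap C$, the factors in the numerator of (3.1) are at least $\sin(\alpha/2)$ and $1-\cos(\alpha/2)$. Hence

$$
\mathcal G(w,w)\ge c\int_{\Sigma'}\|w-w(x')\|^2ds'\ge c\,|\Sigma'|\,\|w\|^2 .
$$

(ii) The measure $\omega(x,x')\,ds'$ is invariant under dilations, and $K1=1$. Thus, for $x\in C\setminus\{0\}$,

$$
1-(K_C1)(x)=\lim_{\ell\to0}\int_\Sigma\omega(\ell x,x')\,ds'=\frac1\pi\int_\Sigma n(x)\cdot x'\,ds'=\sin^3\alpha .
$$

(iii) By density, we may assume that $w$ is bounded and has compact support. For small $\ell$, the difference then vanishes on $\Gamma_r\cap C$ and is $O(\ell^2)$ on $\Sigma$. □

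Next, we heat a neighborhood of the tip of size $\ell$ and let the temperature tend to infinity. In the limit, heat is carried by radiation near the tip and by conduction in the solid.

**Lemma 5.5.** *Let $0\le W\in L^1(C)\cap L^\infty(C)$ satisfy $f:=G_CW\ge0$ and $P:=\int_Cf\,ds>0$. Let $Z\in C_c^\infty(\mathbb R^3)$, and put*

$$
\tau=1-1/m,\qquad U=(1+W)^{\tau}(1+Z)-1 .
$$

*Then the conclusion of Theorem 4.6 holds for every $\delta>1+\frac mP\,(U,G_CZ)_{L^2(C)}$.*

*Proof.* Let $\phi\in H_0^1(\Omega)$ be harmonic in $\Omega_s$ and equal to $1$ in $\Omega_g$, and put $\Lambda=\int_\Omega|\nabla\phi|^2dx$. For small $\ell$, define $\lambda$ by $\lambda^{m-1}=\Lambda/(P\ell^2)$. Let $y=\lambda Y$ be given by Lemma 5.3 with $g=\lambda^mf_\ell$. Then $Y\ge1/\lambda$ and, for all $v\in H^1(\Omega)$,

$$
\frac P\Lambda\int_\Omega\nabla Y\cdot\nabla v\,dx+\ell^{-2}\mathcal G(Y^m,v)+\ell^{-2}\int_{\Gamma_0}(Y^m-\lambda^{-m})v\,ds=\ell^{-2}(f_\ell,v).\tag{5.4}
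$$

On $\Gamma_r$, write $Y^m=M+\zeta$, where $M$ is the mean value. Note that $\ell^{-2}(f_\ell,1)$ increases to $P$ as $\ell\to0$.

(i) *A priori bounds.* The choice $v=1$ shows that $Y\to0$ in $L^m(\Gamma_0)$. The choice $v=Y^m$ gives

$$
\frac P\Lambda\int_\Omega\nabla Y\cdot\nabla Y^m\,dx+\ell^{-2}\mathcal G(\zeta,\zeta)\le PM+\ell^{-2}(f_\ell,\zeta).\tag{5.5}
$$

Put $\tilde Y=Y^{(m+1)/2}$. The first integrand is a constant multiple of $|\nabla\tilde Y|^2$, and $\tilde Y$ is bounded in $L^1(\Gamma_0)$. Lemma 5.4(i), $\|f_\ell\|\le c\ell$, and the inequalities of Young and Poincaré imply

$$
\|\tilde Y\|_{H^1(\Omega)}^2+\ell^{-2}\|\zeta\|^2\le c(1+M).
$$

By Hölder's inequality and the trace theorem, $M^{(m+1)/m}\le c\|\tilde Y\|^2\le c(1+M)$. Hence $M$, $\|\tilde Y\|_{H^1(\Omega)}$ and $\|\zeta\|/\ell$ are bounded. Finally, the choice $v=Y$ and the inequality $Y\le1+Y^m$ show that $Y$ is bounded in $H^1(\Omega)$.

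(ii) *The limit away from the tip.* Along a sequence $\ell\to0$, we have $M\to b^m$ with some $b\ge0$, and $Y$ converges weakly in $H^1(\Omega)$. The limit is harmonic in $\Omega_s$ and $\Omega_g$, with traces $b$ on $\Gamma_r$ and $0$ on $\Gamma_0$. So it equals $b\phi$. Testing (5.4) with $\phi$ gives $b=1$.

It follows that $\tilde Y\rightharpoonup\phi^{(m+1)/2}$ in $H^1(\Omega)$. By lower semicontinuity, and since $\phi^m-\phi\in H_0^1(\Omega_s)$,

$$
\liminf\int_\Omega\nabla Y\cdot\nabla Y^m\,dx\ge\int_\Omega\nabla\phi\cdot\nabla\phi^m\,dx=\Lambda .
$$

Thus (5.5) and Lemma 5.4(iii) yield

$$
\mathcal G(\zeta,\zeta)\le(f_\ell,\zeta)+o(\ell^2)=\mathcal G(W_\ell,\zeta)+o(\ell^2).\tag{5.6}
$$

(iii) *The limit near the tip.* Let $w\in C_c^\infty(\mathbb R^3)$. The gradient of $w(\cdot/\ell)$ is $O(\ell^{1/2})$ in $L^2(\Omega)$, so (5.4) gives

$$
\ell^{-2}\mathcal G(\zeta,w_\ell)\to(f,w)_{L^2(C)} .
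$$

Since $\|\zeta\|\le c\ell$, this extends by density to $w=W$. By Lemma 5.4(iii), $\ell^{-2}\mathcal G(W_\ell,W_\ell)$ also tends to $(f,W)_{L^2(C)}$. Together with (5.6), this shows $\mathcal G(\zeta-W_\ell,\zeta-W_\ell)=o(\ell^2)$. The mean value of $W_\ell$ is $O(\ell^2)$, and so Lemma 5.4(i) implies

$$
\|\zeta-W_\ell\|=o(\ell).\tag{5.7}
$$

(iv) *The test function.* Put $v=\phi+Z(\cdot/\ell)$. For small $\ell$, $v$ vanishes on $\Gamma_0$ and equals $1+Z_\ell$ on $\Gamma_r$. Moreover, $\|v\|_E^2\to\Lambda$.

Since $0<\tau<1$, we have $|Y^{m-1}-(M+W_\ell)^\tau|\le M^{\tau-1}|\zeta-W_\ell|$ on $\Gamma_r$. By dominated convergence, $(M+W)^\tau(1+Z)-M^\tau\to U$ in $L^2(C)$. Hence (5.7) gives

$$
\|Y^{m-1}v-M^\tau-U_\ell\|=o(\ell).
$$

As $\mathcal G$ vanishes when either argument is constant, we conclude that

$$
a_y[v,v]=\|v\|_E^2+\frac{m\Lambda}{P\ell^2}\,\mathcal G(Y^{m-1}v-M^\tau,Z_\ell)\ \longrightarrow\ \Lambda\Big(1+\frac mP(U,G_CZ)_{L^2(C)}\Big).
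$$

The assertion now follows from Lemma 5.3. □

## 6. Proof of Theorem 4.5

Put $\rho=y/\bar y$, $\Xi=\Xi(\bar y,y)$ and $\Psi=\Psi(\bar y,y)$. These functions belong to $V^\infty$. Since $\nabla\rho=0$ almost everywhere on each level set of $\rho$, the gradients of $\Xi$ and $\Psi$ are given by the formulas of Section 5.1. Consider

$$
\mathcal Q:=\langle F(y)-F(\bar y),\Xi\rangle-\langle F(\bar y),\Psi\rangle .
$$

By the definitions of $F$, $Q$ and $R$,

$$
\begin{aligned}
\mathcal Q={}&\int_\Omega\kappa\sum_{i=1}^3Q(\rho;\partial_i\bar y,\partial_iy)\,dx+\int_{\Gamma_0}\varepsilon\sigma\bar y^3R(\rho;\bar y,y)\,ds\\
&+\sigma\Big(\mathcal G(|y|^3y-\bar y^4,\Xi)-\mathcal G(\bar y^4,\Psi)\Big).
\end{aligned}
$$

The second line is non-negative by Lemmas 3.1 and 5.2. In the integral over $\Gamma_0$, we have $d=0$, $\dot v=y-\bar y$ and $\dot\Xi=\Xi$. Lemma 5.1 and $\bar y\ge\vartheta$ therefore give

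$$
\|y-\bar y\|_E^2\le8\mathcal Q,\qquad\|\Xi\|_E^2\le9\mathcal Q .\tag{6.1}
$$

On the other hand, $\Psi\ge0$ and $\bar y$ is a heated state. Hence

$$
\mathcal Q\le\langle F(y)-F(\bar y),\Xi\rangle\le3\sqrt{\mathcal Q}\;\|F(y)-F(\bar y)\|_{E^*}.\tag{6.2}
$$

It follows that $\|y-\bar y\|_E\le\sqrt{8\mathcal Q}\le6\sqrt2\,\|F(y)-F(\bar y)\|_{E^*}$.

If $-\bar y\le y\le2\bar y$, then $\Xi=y-\bar y$. The first inequalities in (6.1) and (6.2) then give the second assertion. □

## 7. Proof of Theorem 4.6

We apply Lemma 5.5 and let $\alpha\to0$. As in a thin duct, radiation along the cone then becomes a diffusion, and Lemma 4.1 becomes sharp. In this section, constants do not depend on $\alpha$.

(i) *The kernel of the cone.* Write the points of $C$ as $e^t(\sin\alpha\cos\varphi,\sin\alpha\sin\varphi,\cos\alpha)$, so that $ds=e^{2t}\sin\alpha\,dt\,d\varphi$. If the coordinates of $x$ and $x'$ differ by $(\theta,\varphi)$, then

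$$
\begin{aligned}
n(x)\cdot(x'-x)&=2|x'|\sin\alpha\cos\alpha\,\sin^2\tfrac\varphi2,\\
|x-x'|^2&=4|x||x'|\big(\sinh^2\tfrac\theta2+\sin^2\alpha\,\sin^2\tfrac\varphi2\big).
\end{aligned}
$$

For functions of $t$ alone, this gives $(K_Cw)(t)=\int_{\mathbb R}e^\theta k(\theta)w(t+\theta)\,d\theta$ with the even kernel

$$
k(\theta)=\frac{\sin^3\alpha\cos^2\alpha}{4\pi}\int_0^{2\pi}\frac{\sin^4(\varphi/2)\,d\varphi}{\big(\sinh^2(\theta/2)+\sin^2\alpha\,\sin^2(\varphi/2)\big)^2}.
$$

We have $k(\theta)\ge c/\alpha$ for $|\theta|\le\alpha$, and $k(\theta)\le\alpha^3\sinh^{-4}(\theta/2)$ for all $\theta\neq0$. Hence

$$
D:=\frac12\int_{\mathbb R}\theta^2k\,d\theta\ge c\alpha^2,\qquad\frac{\sin^3\alpha}{D}\to0 .
$$

By the same bounds, the probability measures $d\mu_\alpha=\theta^2k\,d\theta/(2D)$ satisfy

$$
\int\Phi\,d\mu_\alpha\to\Phi(0)\quad\text{as }\alpha\to0\tag{7.1}
$$

for every continuous function $\Phi$, with values in a Banach space, whose norm is $O(e^{3|\theta|/2})$.

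(ii) *The choice of $W$.* Let $2<\beta\le5/2$. By Lemma 5.4(ii), $\int k\cosh\theta\,d\theta=1-\sin^3\alpha$. Therefore

$$
G_Ce^{-\beta t}=\big(\sin^3\alpha-(\beta-2)D\,q_\alpha(\beta)\big)e^{-\beta t},\qquad q_\alpha(\beta)=2\int\frac{\cosh((\beta-1)\theta)-\cosh\theta}{(\beta-2)\theta^2}\,d\mu_\alpha .
$$

The function $q_\alpha$ is continuous, and the mean value theorem gives

$$
2\le q_\alpha(\beta)\le2(\beta-1)\int\cosh(3\theta/2)\,d\mu_\alpha .
$$

For small $\alpha$, the intermediate value theorem thus provides $\beta=\beta(\alpha)\in(2,5/2)$ with $G_Ce^{-\beta t}=0$. By these bounds and (7.1),

$$
\beta\to2,\qquad\frac{\sin^3\alpha}{(\beta-2)D}=q_\alpha(\beta)\to2\qquad\text{as }\alpha\to0 .
$$

For a constant $A>1$, put $W=\min(A,e^{-\beta t})$. Since $K_CW\le A$ and $K_CW\le e^{-\beta t}$, we have $G_CW\ge0$. Since $\beta>2$, $W$ is integrable. By the symmetry of $K_C$,

$$
P=\sin^3\alpha\int_CW\,ds=2\pi\sin^4\alpha\;A^{1-2/\beta}\Big(\frac12+\frac1{\beta-2}\Big),\qquad\text{so}\quad\frac{P}{2\pi D\sin\alpha}\to2 .\tag{7.2}
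$$

(iii) *The choice of $Z$.* Let $g\in C^\infty[1,\infty)$ satisfy $g(1)=1$ and $g'\in C_c^\infty(1,\infty)$. Define

$$
\eta(t)=(1+e^{-2t})^{1/m},\qquad Z=g(\eta(t))-1,\qquad t=\log|x| .
$$

Then $Z\in C_c^\infty(\mathbb R^3)$. We fix $A$ so large that $e^{-2t}<A$ on the support of $Z'=dZ/dt$. By Lemma 5.4(ii) and the evenness of $k$,

$$
\frac{G_CZ}{D}=\frac{\sin^3\alpha}{D}Z-\int\Phi\,d\mu_\alpha,\qquad\Phi(\theta)=\frac{e^\theta Z(\cdot+\theta)+e^{-\theta}Z(\cdot-\theta)-2Z\cosh\theta}{\theta^2}.
$$

Because $e^tZ(t)$ is a Schwartz function, $\Phi$ is continuous with values in $\mathcal H=L^2(\mathbb R,e^{2t}dt)$. Its norm is $O(e^{|\theta|})$, and $\Phi(0)=Z''+2Z'$. By (7.1), $G_CZ/D\to-(Z''+2Z')$ in $\mathcal H$.

By dominated convergence, the function $U$ of Lemma 5.5 tends in $\mathcal H$ to the function $U_0$ obtained for $\beta=2$. On the support of $Z'$, we have $U_0=\eta^{m-1}g(\eta)-1$. We use (7.2), integrate by parts, and substitute $\eta$ for $t$, noting that $\frac m2e^{2t}|d\eta/dt|=\eta^{1-m}$. This gives

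$$
\lim_{\alpha\to0}\frac mP(U,G_CZ)_{L^2(C)}=\frac m2\int_{\mathbb R}U_0'Z'e^{2t}dt=\int_1^\infty\Big(g'^2+(m-1)\frac{gg'}{\eta}\Big)d\eta=:I(g).
$$

By Lemma 5.5, the conclusion of the theorem holds for every $\delta>1+I(g)$.

(iv) *The choice of $g$.* Let $\chi_j\in C_c^\infty(1,\infty)$ satisfy $0\le\chi_j\le1$ and $\chi_j\to1$ pointwise. Define $g_j$ by $g_j(1)=1$ and $g_j'=-\gamma\chi_j\eta^{-\gamma-1}$. Then $0\le g_j\le1$ and $g_j\to\eta^{-\gamma}$. Dominated convergence and (2.2) give

$$
I(g_j)\to\frac{\gamma^2-(m-1)\gamma}{2\gamma+1}=-\gamma^2 .
$$

Thus every $\delta>1-\gamma^2=\delta_m$ is covered. □

**Remark 7.1.** The constant in the monotonicity estimate (4.2) is optimal as well. Let $m=4$ and $\delta_4<\delta<1$, and take the cavity, $u$, $\bar y$ and $v$ from Theorem 4.6. By the continuity of $S$, we may add a small positive constant to $u$.

Replace $v$ in the cavity by the harmonic function with the same trace. This lowers $a_{\bar y}[v,v]$ and $\|v\|_E^2$ by the same amount, so $a_{\bar y}[v,v]<\delta\|v\|_E^2$ persists. Now $a_{\bar y}[v,\cdot]$ annihilates all functions that vanish in $\Omega_s$. Hence it is the limit in $H^1(\Omega)^*$ of functions $h_j\in L^\infty(\Omega_s)$, and $S'(u)h_j\to v$ by Corollary 4.4(ii). For large $j$ and small $t>0$, the non-negative controls $u+th_j$ and $u$ violate (4.2) with $\delta$ in place of $\delta_4$.
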